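# MAXIMAL FLOW OF SEVERAL COMMODITIES THROUGH AN UNDIRECTED PLANAR NETWORK WITH FEW TERMINALS

Claude

*Autonomous unpublished manuscript*

**Introduction.** This paper treats the following problem:

> An undirected planar network has a capacity on each link, and $k$ terminals in arbitrary positions. Several commodities, each shipped between its own pair of terminals, share the capacities. Find a maximal flow.

For one pair of terminals on a common face, Ford and Fulkerson **(7)** replaced linear programming by a direct procedure, and related the problem to shortest paths in the dual graph. They also showed that their minimal cut theorem fails for several pairs. Cuts still govern some special cases, such as two commodities **(11)** or terminals on one face **(16; 17)**. In general directed networks, two commodities are already as hard as linear programming **(5; 12)**.

For planar networks with $n$ arcs and terminals in arbitrary positions, the best high-accuracy bound known to us is $\tilde O(k^{5/2}n^{3/2})$, by the interior point method of Dong, Goranci, Li, Sachdeva and Ye **(6)**. Nearly linear time is known for approximate solutions, with a cost polynomial in the reciprocal of the error **(21)**.

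We show that, for each fixed $k$, an exactly optimal fractional flow can be found in nearly linear time. With integer capacities at most $U$, the algorithm is deterministic and takes time
$$n\,(k\log nU)^{O(k^2)}.$$
It applies to maximal total flow, to maximal concurrent flow, and to the routing of given demands. Unlike **(6)**, it requires undirected arcs, allows no arc costs, and is exponential in the parameter $k$.

In §1 we give an explicit formula for a flow whose paths have prescribed homotopy classes. The condition for existence is essentially Schrijver's **(19)**. The formula rests on a cyclic monotonicity of distance functions of the kind used by Ivanov **(13)** and Klein **(14)**. In §2 we shorten the long narrow tubes of the network, in the spirit of the rerouting on cylinders in **(18)**. In §3 the existence condition is reduced to a shortest path problem, and in §4 we prove that a polylogarithmic list of classes suffices. Enumeration of topological types goes back to **(20)**, and crossings with a tree of shortest paths were bounded for multicuts in **(4)**. Finally, in §5 we solve a small linear program with a shortest path oracle, as was done for one commodity on a surface in **(3)**, and evaluate the formula.

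**1. Flows of prescribed homotopy.** A *network* $G$ is a connected undirected plane graph with $n$ arcs, integer capacities between $1$ and $U$, and $k$ distinguished vertices, the *terminals*. Put $L=\log_2(2nU)$. We suppose $k\ge3$, as an idle terminal can be added.

A *flow* is a finite collection of weighted chains joining distinct terminals, in which the total weight through each arc is at most its capacity. Its *value* is the vector $D$ whose entry $D_{st}$ is the weight of the chains joining $s$ and $t$. Such vectors are called *routable*. They form a rational polytope, so we consider only rational values and weights.

We work in the dual graph, where a capacity $c(e)$ is read as a length and a chain becomes a curve crossing edges. In general, let $\Sigma$ be a sphere with at least two holes. Let $H$ be a connected graph in $\Sigma$ with positive integer lengths $c$, such that the faces are discs and the boundary of $\Sigma$ consists of disjoint cycles of $H$. Boundary edges are called *gates*.

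A *strand* is a curve from a gate to a gate that avoids vertices and meets edges transversally. A *flow in $\Sigma$* is a finite collection of weighted strands whose weighted number of meetings with each edge $e$, ends included, is at most $c(e)$. The *class* of a strand is its homotopy class, the ends being free to move within their gates. Trivial classes are ignored.

Let $d$ be distance in the lift of $H$ to the universal cover of $\Sigma$. Let $B$ be the set of boundary vertices of the cover; it is cyclically ordered. A lift of a class is a pair of gates of the cover, and it divides $B$ into two intervals. A *weighting* $w$ gives non-negative rational weights to finitely many classes. For $\xi,\eta\in B$, let $\delta(\xi,\eta)$ be the total weight of the lifts that separate $\xi$ from $\eta$. This is a pseudometric. We call $w$ *feasible* if $\delta\le d$ on $B$.

THEOREM 1. *A flow with class weights $w$ exists if and only if $w$ is feasible. If $w$ is also integral, the strands can be given weights that are multiples of $1/4$.*

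*Proof.* Necessity holds because a path from $\xi$ to $\eta$ meets every lift that separates them. For sufficiency, scale $w$ and $c$ so that $w$ is integral. For $\xi\in B$ and any vertex $x$ of the cover, put
$$f_\xi(x)=\max_{\eta\in B}\,[\delta(\xi,\eta)-d(\eta,x)].\tag{1.1}$$
The bracket is an integer at most $d(\xi,x)$, so the maximum exists. The function $f_\xi$ changes by at most $c(e)$ along an edge $e$. By feasibility, it equals $\delta(\xi,\cdot)$ on $B$.

If $\chi$ is the indicator of one side of a lift, then that lift contributes
$$-2\,[\chi(\xi)-\chi(\xi')]\,[\chi(\eta)-\chi(\eta')]\tag{1.2}$$
times its weight to $\delta(\xi,\eta)+\delta(\xi',\eta')-\delta(\xi,\eta')-\delta(\xi',\eta)$.

LEMMA 1. *Let $xy$ be an edge of the cover and $\theta$ half an odd integer. Then $f_\xi(x)-f_\xi(y)-\theta$ changes sign at most twice as $\xi$ goes around $B$.*

Suppose it is positive at $\xi_1,\xi_3$ and negative at $\xi_2,\xi_4$, these points being in cyclic order. Call a vertex $z$ *red* if $d(z,x)<d(z,y)-\theta$, and *blue* otherwise. Shortest paths from red vertices to $x$ are red, and shortest paths from blue vertices to $y$ are blue.

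Put $m(\eta)=\min[d(\eta,x),\,d(\eta,y)-\theta]$, and let $\eta_i$ maximize $\delta(\xi_i,\eta)-m(\eta)$. The maximum is $\max[f_{\xi_i}(x),f_{\xi_i}(y)+\theta]$. So every maximizer is red for odd $i$ and blue for even $i$. With indices modulo 4, it follows that
$$\delta(\xi_i,\eta_i)+\delta(\xi_{i+1},\eta_{i+1})>\delta(\xi_i,\eta_{i+1})+\delta(\xi_{i+1},\eta_i).$$
By (1.2), some lift separates $\{\xi_i,\eta_{i+1}\}$ from $\{\xi_{i+1},\eta_i\}$.

Represent the points by angles, with $\xi_1<\dots<\xi_4<\xi_5=\xi_1+2\pi$ and $\xi_i<\eta_i<\xi_i+2\pi$. If $\eta_{i+1}\le\eta_i$, no such separation is possible. Hence $\eta_1<\eta_2<\eta_3<\eta_4<\eta_1+2\pi$. A red path joining $\eta_1$ to $\eta_3$ must then meet a blue path joining $\eta_2$ to $\eta_4$, a contradiction.

For a gate $v$ of the cover, with ends $v^-,v^+$ in cyclic order, put
$$u_v=f_{v^+}-f_{v^-}.\tag{1.3}$$
Summing Lemma 1 over the $2c(e)$ values of $\theta$ between $-c(e)$ and $c(e)$, we obtain for each edge $e=xy$
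$$\sum_v|u_v(x)-u_v(y)|\le4c(e).\tag{1.4}$$

Read the difference of $u_v$ along an edge as an amount passing across that edge, as in **(10)**. These amounts are conserved at each face. By (1.2), the amount leaving through a gate $v'\ne v$ is twice the weight of the lift joining $v$ to $v'$, and the sum of these amounts enters through $v$.

Choose one lift $v$ of each gate of $\Sigma$. The construction commutes with deck transformations. So (1.4) says that the amounts of the chosen $u_v$, summed in absolute value over all lifts of $e$, total at most $4c(e)$. In particular each $u_v$ defines an integral flow of finite support. Decompose it into unit paths, discard cycles, project to $\Sigma$, and give each path weight $1/4$. Every class receives half of its weight from each end. This proves the theorem.

**2. Removal of long tubes.** Add an empty loop of capacity 1 at each terminal of $G$, and let $H$ be the dual graph on the sphere. The face of $H$ corresponding to the $j$th terminal contains a vertex $o_j$ of degree one. In this section $d$ is distance in $H$. A cycle of $H$ is *separating* if it has terminal faces on both sides.

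A *greedy tree* $T$ is formed by starting from $o_1$ and joining $o_2,\dots,o_k$ in turn to the current tree by shortest paths. Its *nodes* are the $o_j$ and the points of attachment. They divide $T$ into fewer than $2k$ *segments*, each a shortest path. We have:

(2.1) *If $y,y'$ lie on different segments, some node is within $2d(y,y')$ of $y$.*

Indeed, if $y$ and $y'$ lie on the same added path, a node lies between them. Otherwise the one added later is within $d(y,y')$ of the point where its path was attached.

THEOREM 2. *In time $n(kL)^{O(1)}$ one can construct a plane graph $H'$ and a set $\Omega$ of $O(k)$ of its vertices with the following properties. The graph $H'$ has $O(n)$ edges, positive integer lengths of total at most $c(H)$, and the same terminal faces and vertices $o_j$ as $H$. Moreover:*

(a) *the same vectors are routable in $H$ and $H'$, and a flow in $H'$ can be converted to one in $H$ with $n(kL)^{O(1)}$ arithmetic operations;*

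(b) *every separating cycle of $H'$ of length $\lambda$ passes within distance $100\lambda$ of $\Omega$.*

*Proof.* Cut the sphere open along a greedy tree $T$. For an inner vertex $y$ of a segment, let $s(y)$ be the distance between its two copies. All these boundary distances in a disc are found in time $O(n\log n)$ by **(14)**.

A closed walk that crosses $T$ just once separates two terminals modulo 2, and so contains a separating cycle. Thus there is a separating cycle $Z(y)$, of length at most $s(y)$, lying within $s(y)/2$ of $y$. Conversely:

(2.2) *A separating cycle of length $\lambda$, farther than $2\lambda$ from all nodes, contains a vertex $y$ with $s(y)\le2\lambda$.*

For by (2.1) the cycle meets only one segment. Some part of it leaves one bank of that segment and returns to the other, since otherwise it would separate no terminals. Close this part up along the segment.

Call $y$ a *candidate* if it is farther than $20s(y)$ from all nodes. On each segment $Q$, scan the candidates in order of increasing $s$. Accept $y$ if $d(y,y')>20[s(y)+s(y')]$ for every $y'$ already accepted on $Q$. Every candidate $y$ is then within $40s(y)$ of an accepted $y'$ with $s(y')\le s(y)$.

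Let $y_1,\dots,y_m$ be the accepted vertices in order along $Q$, and put $Z_i=Z(y_i)$. By (2.1), $Z_i$ meets no other segment, and therefore separates the ends of $Q$. The $Z_i$ are disjoint and nested in this order.

If $m\ge4$, call the annulus $A$ between $X=Z_1$ and $X'=Z_m$ a *tube*. It meets $T$ only in the interior of $Q$. By (2.1), the cycles of candidates on different segments are disjoint, and so different tubes are disjoint.

We alter each tube as follows. Let $W$ be the least length of a *core* cycle, that is, a cycle going around $A$. Then $W\le s(y_i)$ for all $i$.

Proceed along $Z_2$, lowering lengths one unit at a time and reducing each edge to zero before starting on the next. Stop when a further step would create a core cycle shorter than $W$. Contract the edges of length zero; they form a path, possibly trivial, which becomes a vertex $z$. There is now a core cycle $Y$ of length $W$ that contains the edge next to be lowered, and hence contains $z$. In the original metric, $Y$ lies within $s(y_2)$ of $y_2$.

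Do the same along $Z_{m-1}$, obtaining $Y'$. The cycles $Y,Y'$ are disjoint, and $Z_3,\dots,Z_{m-2}$ lie between them. The stopping points are found by binary search, using $O(L)$ planar maximal flow computations of cost $O(n\log n)$ each **(2)**.

A maximal flow across the altered tube has value $W$. It gives an integer potential $\varphi$ on the cover of the tube, which changes along each edge by at most the length of that edge and increases by $W$ in one turn. On $Y$ and $Y'$, therefore, $\varphi$ is arc length. Delete everything between $Y$ and $Y'$. Glue $Y$ to $Y'$, subdividing as needed, so that points with equal $\varphi$ modulo $W$ coincide. Call the resulting cycle the *seam*, and the resulting annulus $A'$. Doing this in every tube gives $H'$.

Away from the seams, $H'$ agrees with $H$. The function $\varphi$ survives on the cover of $A'$, so core cycles of $A'$ have length at least $W$. By the spacing of the $y_i$:

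(2.3) *The seam is farther than $19c(X)$ from $X$, and farther than $19c(X')$ from $X'$.*

There is a map $\pi:H\to H'$ that increases no length. It performs the lowerings and contractions, and it sends the deleted part to the seam according to $\varphi$.

Given a flow in $H'$, spread the signed amount of each commodity uniformly along each edge. Assign to each edge $e$ of $H$ the integral along $\pi(e)$. Capacities are respected. Conservation also holds, since the boundary of a deleted face maps to a contractible loop in the seam. Prefix sums along the seams give the stated conversion time. The other half of (a) is the following lemma.

LEMMA 2. *A vector routable in $H$ is routable in $H'$.*

Consider one tube at a time. The parts of the chains inside $A$ form a flow in the annulus $A$, whose gates are the edges of $X$ and $X'$. We may take each part to be a simple curve. It suffices to join the same pairs of gates, with the same weights, in $A'$.

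Picture the cover of $A'$ as a vertical strip, with $X$ on the left, upward translation $\tau$, and distance $d'$. Parts with both ends on the same boundary keep their classes. The remaining *through* parts have total weight $V\le W$. We shall choose their classes so that Theorem 1 applies.

For $\xi$ on the left, let $a(\xi)$ be the weight of the lifts having both ends on the left, one above $\xi$ and one below. Let $\alpha(\xi)$ be the cumulative weight of the left ends of through lifts, from a fixed origin up to $\xi$. Define $b(\eta)$ and $\beta(\eta)$ similarly on the right.

A lift of a simple part with both ends on one boundary spans at most one period. Hence $a\le c(X)$ and $b\le c(X')$. Also, for $\xi$ below $\xi'$,
$$\delta(\xi,\xi')\le a(\xi)+a(\xi')+\alpha(\xi')-\alpha(\xi),\tag{2.4}$$
with equality if they are at least a period apart. These values of $\delta$ do not depend on the classes of the through parts.

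First we show that $\delta\le d'$ for pairs on the left; the right is symmetric. If the two points are less than two periods apart, then $\delta\le4c(X)$. A path between them that meets the seam is longer than this, by (2.3). A path that avoids the seam is present in the cover of $A$, where the original flow gives the inequality.

For more distant pairs, take $\xi\le\xi'<\tau\xi$ and put $F_j=d'(\xi,\tau^j\xi')$. For $j\ge1$, a shortest path from $\xi$ to $\tau^j\xi'$ meets its own translate, so $F_{j-1}+F_{j+1}\le2F_j$. The potential $\varphi$ gives $F_j\ge jW-\text{const}$. By concavity, every increment of $F_j$ is at least $W$. From $j=1$ onward the increments of $\delta(\xi,\tau^j\xi')$ equal $V$, and the claim follows.

Next we find a number $\Theta$ such that, for all $\xi$ on the left and $\eta$ on the right,
$$|\alpha(\xi)-\beta(\eta)+\Theta|\le d'(\xi,\eta)-a(\xi)-b(\eta).\tag{2.5}$$
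By (2.3) the right side is at least $18V$. Each pair confines $\Theta$ to a closed interval, so it suffices that any two of these intervals meet.

For pairs $(\xi,\eta)$ and $(\xi',\eta')$, we may suppose that
$$E=\alpha(\xi)-\alpha(\xi')+\beta(\eta')-\beta(\eta)\ge0.$$
We must show that $E$ is at most the sum of the two right sides of (2.5). This is clear if $E\le4V$. Otherwise $V>0$, and we translate the second pair so that $V<\alpha(\xi)-\alpha(\xi')\le2V$. Then $\xi$ is more than a period above $\xi'$, and $\eta'$ is more than a period above $\eta$. The two shortest paths must meet, so by the equality in (2.4),
$$d'(\xi,\eta)+d'(\xi',\eta')\ge d'(\xi,\xi')+d'(\eta,\eta')\ge a(\xi)+a(\xi')+b(\eta)+b(\eta')+E.$$
Thus $\Theta$ exists, and it can be taken rational.

Each through lift occupies an interval on the $\alpha$-scale and one of equal length on the $\beta$-scale. Call the shift between them its *displacement*. A change of class alters the displacement by any desired multiple of $V$. Split each through part between two classes, so that its displacements lie within $V$ of $\Theta$ and have mean $\Theta$.

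Take the weight of the lifts running from below $\xi$ to above $\eta$, less the weight of those running from above $\xi$ to below $\eta$. This net weight equals $\alpha(\xi)-\beta(\eta)$ plus a constant, and averaging over a period shows that the constant is $\Theta$. If the net weight is at least $V$ in absolute value, only one of the two kinds of lift occurs. Otherwise the two kinds together weigh at most $2V$. In either case (2.5) and (2.3) give $\delta(\xi,\eta)\le d'(\xi,\eta)$. The lemma follows from Theorem 1.

It remains to prove (b). Put in $\Omega$ the nodes of $T$, the accepted vertices on segments without a tube, and the vertices $y_1,y_m,z$ of each tube. Let $Z$ be a separating cycle of $H'$ of length $\lambda$.

Suppose $Z$ meets a seam. Then either it is a core cycle of $A'$, or it reaches $X$ or $X'$. In both cases $\lambda\ge W$, so $Z$ passes within $\lambda$ of $z$.

Otherwise $Z$ is a separating cycle of $H$. By (2.2), it is within $40\lambda$ of a node, or within $80\lambda$ of an accepted $y_i$ with $s(y_i)\le2\lambda$. If this $y_i$ is not in $\Omega$, then $\pi(Z_i)$ meets a seam of length $W\le2\lambda$. Since $\pi$ increases no distance, $Z$ is within $83\lambda$ of $z$. This proves Theorem 2.

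**3. A test by shortest paths.** From now on we write $H$ for $H'$. Take a greedy tree $T$ in $H$. For each point that is a node or belongs to $\Omega$, and for each segment, declare a nearest vertex of that segment to be a further node. There are now $h=O(k^2)$ nodes, and *segment* refers to the finer division.

At each node attach a loop of length $c(H)$ and remove its interior. The loop at $o_j$ lies in the terminal face and serves as the gate of that terminal. This gives a surface $\Sigma$ as in §1, and $d$ again denotes distance in its cover. We consider only classes joining the gates of distinct terminals. By Theorem 1, the routable vectors are the values of the feasible weightings.

Cutting $\Sigma$ along $T$ gives a disc. Its copies in the cover are *sheets*. The boundary of a sheet consists of gates and *sides*, which are lifts of segments, separated by *corners*, which are points of $B$. The sheets are joined along sides in the pattern of a tree.

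A path in this tree is described by a reduced *word*, whose letters are the $2h-2$ directed crossings of segments. A class $P$ is determined by its end gates and its word, and $|P|$ denotes the length of that word. Each side is a shortest path. Consequently, vertices of two sheets are joined by a shortest path that runs in order through the sheets between them.

For a vertex $x$ on a side, let $r(x)$ be its distance to the nearer end of that side.

LEMMA 3. *There is an absolute integer constant $C$ such that $r(x)\le C\,d(x,y)$ whenever $x,y$ lie on distinct sides of one sheet.*

Put $\rho=d(x,y)$ and project to $H$. Suppose first that the two sides cover different segments. Then either a node lies between $x$ and $y$ on one original segment, or by (2.1) an original node is within $2\rho$ of $x$.

Suppose instead that the sides are the two banks of one segment. If a shortest path between $x$ and $y$ in the sheet uses a gate, then $\rho\ge c(H)\ge r(x)$. If not, close it up along the segment. The resulting walk has length at most $2\rho$ and crosses $T$ once, so it contains a separating cycle. By Theorem 2(b), a point of $\Omega$ is within $201\rho$ of $x$.

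Finally, if an original node or a point of $\Omega$ is within $\rho'$ of $x$, then its chosen nearest vertex on the original segment containing $x$ is a node within $2\rho'$ of $x$. Thus $C=402$ suffices.

THEOREM 3. *Let $\mathcal P$ be a set of $p$ classes, each of length at most $N$. In time $n(phNL)^{O(1)}$ one can construct a directed graph $K$, whose arc lengths are affine functions of a weighting $w$ on $\mathcal P$, such that $w$ is feasible if and only if $K$ has no negative cycle. The coefficients are integers of absolute value at most $c(H)+N+1$.*

*Proof.* A *factor* is a subword, possibly empty, of the word of a class in $\mathcal P$ read in either direction. A *route* from $\xi$ to $\eta$ is a path $\sigma_0,\dots,\sigma_m$ in the tree of sheets, entered at the corner $\xi$ of $\sigma_0$ and left at the corner $\eta$ of $\sigma_m$. Each side or gate of these sheets that the route does not cross lies on its left or on its right.

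A lift that separates $\xi$ from $\eta$ shares with the route an interval $\sigma_i,\dots,\sigma_j$. It leaves this interval once on the left and once on the right, and conversely any such lift separates. *Charge* its weight to $\sigma_j$. The charges along the route sum to $\delta(\xi,\eta)$.

The word between $\sigma_i$ and $\sigma_j$ is a factor. Define the *state* at $\sigma_j$ to be the longest suffix of the word so far that is a factor, together with the letter or initial corner preceding it. The total charge to $\sigma_j$ depends only on this state and on the exit from $\sigma_j$. It is a linear form in $w$ with integer coefficients at most $N+1$. The state and the next letter determine the next state. There are $O(phN^2)$ states, and we keep those that occur on some route.

Form $K$ from one copy of the graph of a sheet for each state, with each edge usable in both directions at length $c(e)$. Add the following arcs.

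- For each state and each side other than the side of entry, join each vertex of that side to the corresponding vertex in the copy for the next state. The length is minus the charge.
- Join a new vertex $*$ to each corner, in the copy for the initial state of that corner. The length is zero.
- Join each corner of each copy to $*$. The length is minus the charge for leaving at that corner.

A walk from $*$ to its first return describes a path along a route from some $\xi$ to some $\eta$. Its length is the length of that path less $\delta(\xi,\eta)$. For every pair, $d(\xi,\eta)-\delta(\xi,\eta)$ occurs as such a length. Since every vertex of $K$ lies on such a walk, the theorem follows.

In particular, the feasible weightings on a finite set of classes form a rational polytope, with one inequality for each simple cycle of $K$.

**4. A short list of classes.** Call a class *simple* if it contains a simple curve.

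THEOREM 4. *There is a number $N=O(h^2L)$ such that every rational routable vector is the value of a feasible weighting supported on simple classes of length at most $N$.*

*Proof.* Fix the value $D$, and put $\Phi(w)=\sum w(P)|P|$.

Let $P$ be a strand with word $a_1\dots a_m$. Let $t_j$ be the first time that a lift of $P$ meets the $j$th side of this word, so that $t_1<\dots<t_m$. If $a_j=a_{j'}$ with $j<j'$, we call the class with word $a_1\dots a_ja_{j'+1}\dots a_m$ and the same end gates a *splice* of $P$. We have:

(4.1) *If moreover $P(t_j)$ and $P(t_{j'})$ lie on one edge, deleting the part between them yields a strand in the spliced class that meets no edge more often than $P$.*

By Theorem 1 and repeated use of (4.1), in minimizing $\Phi$ we may confine ourselves to classes of length at most twice the number of edges. By Theorem 3, therefore, $\Phi$ attains a minimum among the feasible weightings of value $D$.

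LEMMA 4. *The minimum is attained by a flow of simple strands of equal weight, any two of which cross at most once.*

Take a minimizer with common denominator $q$. Give $\Sigma$ a hyperbolic metric with geodesic boundary, and represent classes by geodesics between midpoints of gates. Among the finitely many minimizers with denominator $q$, choose one of least weighted hyperbolic length.

If a geodesic crosses itself, delete the loop. If two geodesics cross twice, exchange their portions between the crossings. Doing either with weight $1/q$ preserves $D$. It adds no meeting with the geodesic joining any two points of $B$, so it does not increase $\delta$. Nor does it increase $\Phi$, which is the sum over the segments of $\delta$ between the ends of a lift. But after straightening, the hyperbolic length is smaller. Hence neither kind of crossing occurs.

Theorem 1 realizes this weighting by strands of weight $1/4q$. Spread their ends within the gates so that their classes can be drawn simple and with at most one crossing for each pair. Among flows in general position with these ends and classes, take one with the fewest crossings.

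By **(9)**, a non-simple arc that is homotopic, with fixed ends, to a simple one has an embedded monogon or bigon. Likewise, two simple arcs with more crossings than necessary form an embedded bigon. Deleting a monogon, or exchanging the sides of a bigon, preserves the classes, increases no load, and reduces the number of crossings. The lemma follows.

Fix such a flow, with strands of weight $\varepsilon_0$, and let $P$ be one of its strands. Suppose a given pair of consecutive letters occurs $\mu$ times in the word of $P$. Then a fixed sheet is entered by a side $S$, and left by a side $S'$, by $\mu$ disjoint lifts $P_1,\dots,P_\mu$ of $P$.

Number these lifts in the order of their starting points. Their initial arcs are disjoint, so their first meetings with $S$ come in this order, as do their first meetings with $S'$. Let $J_i\subset S$ and $J_i'\subset S'$ be the closed intervals between the first meetings of $P_i$ and $P_{i+1}$. By (4.1) and minimality, each of these intervals contains a vertex. Write $\lambda(J)$ for the weighted number of crossings of $J$ by lifted strands.

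LEMMA 5. *For each $i$ there are vertices $x_i\in J_i$ and $y_i\in J_i'$ with $d(x_i,y_i)\le\lambda(J_i)+\lambda(J_i')$.*

Write $J,J'$ for the two intervals. Of the two lifts, let $P^1$ be the one on which $S$ is the earlier letter $j$, and $P^2$ the one on which it is the later letter $j'$. The arcs $I^1=P^1[t_j,t_{j+1}]$ and $I^2=P^2[t_{j'},t_{j'+1}]$ project to non-overlapping parts of $P$. Together with $J$ and $J'$ they form a closed curve.

For vertices $x,y$ of the cover, let $\Delta(x,y)$ be the weight of the lifted strands that separate them. This is a pseudometric, it is at most $d$, and it equals $\delta$ on $B$.

Let $x\in J$ and $y\in J'$. A lifted strand that separates them and misses $J\cup J'$ must cross $I^1$ an odd number of times. By parity it also crosses $I^2$. Its projection then crosses $P$ twice, contrary to Lemma 4. Hence $\Delta(x,y)\le\lambda(J)+\lambda(J')$.

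Suppose the lemma is false. Then $d(x,y)>\Delta(x,y)$ for all these finitely many pairs $x,y$. Let $P'$ be the splice joining the start of $P^1$ to the end of $P^2$. We show that a little weight can be moved from $P$ to $P'$.

Take $\xi,\eta\in B$ and a shortest path $\gamma$ between them, and put $e=d(\xi,\eta)-\delta(\xi,\eta)$. Let $\nu$ be the number of meetings of $\gamma$ with lifts of the strand $P$. Let $\nu_0$ and $\nu_0'$ be the numbers of lifts of $P$ and of $P'$ that separate $\xi$ from $\eta$. Let $t$ be the number of deck transformations $g$ for which $\gamma$ meets both $gJ$ and $gJ'$. Counting the load on $\gamma$ gives
$$e\ge\varepsilon_0(\nu-\nu_0).\tag{4.2}$$

For each $g$ counted by $t$, the path $\gamma$ has a subpath between vertices of $gJ$ and $gJ'$. The length of this subpath exceeds $\Delta$ between its ends by a fixed positive amount. The subpath stays within a bounded distance of $gJ$, so these subpaths overlap boundedly, and a fixed fraction of them are edge-disjoint. The triangle inequality for $\Delta$ therefore gives
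$$e\ge\kappa t,\tag{4.3}$$
where $\kappa>0$ does not depend on $\xi,\eta$.

The lift of $P'$ indexed by $g$ can be drawn by following $gP^1$, changing over along either $gJ$ or $gJ'$, and then following $gP^2$. Suppose it separates $\xi$ from $\eta$ and $g$ is not counted by $t$. Choose an interval that $\gamma$ misses for the change. Then $\gamma$ must meet $gP^1$ before time $t_{j+1}$, or $gP^2$ after time $t_{j'}$. These two ranges of time are disjoint, so different $g$ yield different meetings. Hence
$$\nu_0'\le\nu+t.\tag{4.4}$$

By (4.2)–(4.4), moving weight $\varepsilon$ from $P$ to $P'$ increases $\delta(\xi,\eta)$ by at most $\varepsilon(1/\varepsilon_0+1/\kappa)e$. For small $\varepsilon$ this preserves feasibility for all pairs at once. It also preserves $D$ and lowers $\Phi$, a contradiction.

We can now bound $\mu$. For $1<i<\mu-1$, the capacity constraints give $\lambda(J_i)\le d(x_{i-1},x_{i+1})$ and $\lambda(J_i')\le d(y_{i-1},y_{i+1})$. By Lemmas 3 and 5, therefore,
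$$r(x_i)\le2C\,d(x_{i-1},x_{i+1})\quad\text{or}\quad r(y_i)\le2C\,d(y_{i-1},y_{i+1}).$$

The $x_i$ are distinct inner vertices lying in order along $S$. Consider those in one half of $S$ with $\rho\le r(x_i)<2\rho$. They lie in an interval of length $\rho$, so at most $4C+2$ of them satisfy the first inequality. There are $O(L)$ relevant powers of two $\rho$, and the same argument applies to the $y_i$. Thus $\mu=O(L)$.

Since there are fewer than $4h^2$ pairs of letters, $|P|=O(h^2L)$. This proves Theorem 4.

A simple class has a simple representative crossing $T$ minimally. In the cut-open disc this representative consists of disjoint chords, which join only $O(h)$ different pairs of sides and gates. The multiplicities of these pairs determine the class. Trying all multiplicities gives the following.

COROLLARY. *In time $(kL)^{O(k^2)}$ one can list a set $\mathcal P$ of classes of length at most $N$ that suffices for every rational routable vector.*

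**5. A computing procedure.**

THEOREM 5. *Let $G$ be an undirected planar network with $n$ arcs, integer capacities at most $U$, and $k$ terminals. Let there be given a linear function of the amounts $D_{st}$, and at most $k^2$ linear inequalities in them, with integer coefficients of absolute value at most $U$. A deterministic algorithm, running in time $n(kL)^{O(k^2)}$ with $L=\log_2(2nU)$, either finds a fractional flow that maximizes the function exactly subject to the inequalities, or reports that no flow satisfies them. The flow is given by the amount of each commodity on each arc.*

*Proof.* Apply Theorem 2, list $\mathcal P$, and construct $K$. By the corollary, the problem becomes a linear program in the $(kL)^{O(k^2)}$ variables $w(P)$. Its inequalities have encoding length $(kL)^{O(k^2)}$. We use two known results.

- A linear program given by a separation oracle can be solved exactly with a number of oracle calls, and further work, polynomial in its dimension and in the encoding length of its inequalities and objective **(8,** Theorem 6.4.9**)**.
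- In a directed graph with $m$ arcs and integer lengths of $b$ bits, a negative cycle or shortest path distances can be found deterministically in time $m(b+\log m)^{O(1)}$. This is due to Li **(15)**, following the randomized algorithm of **(1)**.

Theorem 3 supplies the oracle. We thus obtain an optimal $w$, or detect infeasibility, within the stated time.

It remains to construct the flow. Fix a lift $v$ of a terminal gate, and let $\sigma_0$ be its sheet. We must evaluate the function $u_v$ of (1.3), although the cover is infinite.

Let $\mathcal U_0$ be the subtree consisting of $\sigma_0$ and the sheets traversed by the lifts, of classes in $\mathcal P$, that end in $v$. Let $M=O(L)$ be the number fixed in the next proof. Call a word *special* if it has length less than $M+N$ and consists of an initial part followed by a factor, where the initial part has period at most $2h$ after at most $2h$ letters. There are $(kL)^{O(k^2)}$ special words.

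LEMMA 6. *If the word leading from a sheet $\sigma\notin\mathcal U_0$ to $\mathcal U_0$ is not special, then $u_v$ is constant on $\sigma$.*

Let the word be $a_1\dots a_m$, crossing the sides $S_1,\dots,S_m$. We say that $\sigma$ lies *before* these sides and $\mathcal U_0$ *beyond* them. Let $B'$ consist of the points of $B$ before $S_m$, including its ends.

No lift ending in $v$ has an end before $S_m$. Hence $\delta(v^+,\cdot)-\delta(v^-,\cdot)$ is constant on $B'$. It is therefore enough to show that, for $x\in\sigma$ and $\xi=v^\pm$, the maximum in (1.1) is attained in $B'$.

Suppose it is not. Choose a maximizer $\eta$ that is reached from $\sigma$ by a shortest possible word. A shortest path from $x$ to $\eta$ passes in order through vertices $y_t\in S_t$. We show that $a_1\dots a_m$ is special.

*First, $m<M+N$.* Choose $M$ so large that, among any $M$ values of $r$, either two are zero or $4C+1$ lie in one range $[\rho,2\rho)$. Suppose $m\ge M+N$. By Lemma 3, $d(y_t,y_{t+1})\ge r(y_t)/C$. Hence there are $i<j\le M$ with
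$$r(y_i)+r(y_j)\le d(y_i,y_j).$$
Let $\eta_i,\eta_j$ be the ends of $S_i,S_j$ nearest to $y_i,y_j$.

A lift separating $\{\eta,\eta_j\}$ from $\{\xi,\eta_i\}$ would have one end beyond $S_m$ and one before $S_j$. It would cross more than $N$ sides, which is impossible. So every lift that separates $\eta$ from both $\xi$ and $\eta_i$ also separates $\eta$ from $\eta_j$. Therefore
$$\delta(\xi,\eta)-\delta(\xi,\eta_i)\le\delta(\eta_j,\eta)\le r(y_j)+d(y_j,\eta)\le d(x,\eta)-d(x,\eta_i).$$
Thus $\eta_i\in B'$ is a maximizer, a contradiction.

*Second, the word has the required form.* We may suppose $m>2h$. Then $a_i=a_j$ for some $i<j\le2h$. Put $\ell=j-i$, let $g$ be the deck transformation taking $S_i$ to $S_j$, and put $\eta'=g^{-1}\eta$.

A segment is a shortest path in $H$, so $d(y_i,g^{-1}y_j)\le d(y_i,y_j)$. Hence $d(x,\eta')\le d(x,\eta)$. The point $\eta'$ is reached by the word for $\eta$ with $a_{i+1}\dots a_j$ deleted. By the choice of $\eta$, it follows that
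$$\delta(\xi,\eta')<\delta(\xi,\eta).\tag{5.1}$$

Let $t>i$ be least such that $t+\ell\le m$ and $a_t\ne a_{t+\ell}$. If there is no such $t$, the word is periodic from $a_{i+1}$ onward and we are done. Otherwise the ways from $\sigma$ to $\xi$ and to $\eta'$ diverge at their $t$th sides, which are $S_t$ and $S^*=g^{-1}S_{t+\ell}$.

Suppose that $a_{t+\ell}\dots a_m$ is not a factor. Every lift separating $\xi$ from $\eta$ has an end beyond $S_m$, and so has both ends beyond $S_{t+\ell}$. The interval that it cuts off there contains exactly one of $\xi,\eta$.

- If the interval contains $\xi$, then the lift lies beyond $S_t$ and separates $\xi$ from $\eta'$.
- If it contains $\eta$, then the image of the lift under $g^{-1}$ lies beyond $S^*$ and separates $\eta'$ from $\xi$.

The lifts so obtained are distinct and have the same weights as the original ones. This contradicts (5.1). Hence $a_{t+\ell}\dots a_m$ is a factor, and the part preceding it has period $\ell$ after $i$ letters. The lemma is proved.

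Let $\mathcal U$ be the smallest subtree containing $\mathcal U_0$ and all sheets joined to $\mathcal U_0$ by special words. It has $(kL)^{O(k^2)}$ sheets. By Lemma 6, the flow defined by $u_v$ uses only edges of these sheets.

Compute once the distance $z(q,y)$ in $K$ from each vertex $y$, in the copy for each state $q$, to $*$. For $\xi=v^\pm$ and $\sigma\in\mathcal U$, follow the route from $\xi$ in $\sigma_0$ to $\sigma$. Let $q_\sigma$ be the state reached, and $\chi_\sigma$ the sum of the charges to the earlier sheets. For $x$ in a sheet of $\mathcal U$,
$$-f_\xi(x)=\min_{\sigma\in\mathcal U,\ y\in\sigma}\,[\,d(x,y)+z(q_\sigma,y)-\chi_\sigma\,].\tag{5.2}$$

Indeed, each term on the right is the length of some walk from $x$ to some $\eta$, less $\delta(\xi,\eta)$. Conversely, given a maximizer $\eta$ in (1.1), take for $\sigma$ the last sheet of $\mathcal U$ on a route from $\xi$ to $\eta$. Take for $y$ the vertex where a shortest path from $x$ to $\eta$ meets the exit side of $\sigma$, or $\eta$ itself if the route ends in $\sigma$.

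Distances between vertices of $\mathcal U$ are realized inside $\mathcal U$. So one run of Dijkstra's algorithm evaluates (5.2) for all $x$.

Project the differences of $u_v/4$ to $H$. For each terminal $s$ this gives a single-source flow delivering $D_{st}/2$ to every other terminal $t$. By (1.4), these $k$ flows together respect the capacities.

Cancel the cycles in each of them, with $O(n\log n)$ operations **(22)**. Then divide each by destination, treating its vertices in reverse topological order, with $O(kn)$ operations. Combine the two halves of each commodity, and return to $G$ by Theorem 2(a). All numbers involved have $(kL)^{O(k^2)}$ bits, and the theorem follows.
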